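# Multi-Sigmoidal Units and Lower Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drakopoulos showed that a single *multi-sigmoidal unit* can represent any function $f:X^n\to\{0,1\}$, where $X$ is a finite set of real numbers. A simpler proof of that theorem is given here. The activation function is written in one formula, as a sigmoid applied to the minimum of finitely many V-shaped functions. The inputs need not be sorted, no equations are solved for the coefficients, and the monotonicity of the sigmoid is not used. The same proof covers real-valued targets.

## 1. Introduction

A single unit with a monotonic activation function cannot compute exclusive-OR. Drakopoulos [3] studied units whose activation functions are assembled from alternately rising and falling sigmoids, and proved that one such unit suffices for any binary function on a finite grid. His proof maps the inputs one-to-one into the line, sorts them, and locates the places where the target changes. It then solves a pair of equations for a sigmoid at each change, computes where neighbouring sigmoids meet, and uses monotonicity to control the error at the other inputs.

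In this paper, everything after the map into the line is replaced by one formula. The key observation is that *if a continuous piecewise linear function has only the slopes $K$ and $-K$, then its slopes alternate in sign automatically*. A sigmoid of such a function is therefore multi-sigmoidal. A minimum of V-shaped functions is of this kind, and it can be made to pass through any finite set of data.

Both ingredients are known. Separating finitely many inputs by a weighted sum is a standard step [2, 3, 10]. The minimum formula is the Lipschitz extension formula of McShane and Whitney [5, 9]. It has been used in classification [4] and, as a sawtooth bound, in global optimization [7, 8]. What is contributed here is the observation that this formula meets all the constraints on a multi-sigmoidal function at once. No result from those papers is assumed.

Related work treats units with several thresholds [1], complex units with periodic activation functions [2], and interpolation by piecewise linear networks [6, 10]. Ordinary linear interpolation does not give the theorem directly, because neighbouring inputs with equal targets produce a slope of zero, which is forbidden. I know of no published proof of the theorem other than that in [3].

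Section 2 contains the definition, the proof, and a consequence for networks. Section 3 gives an example and discusses the number of sigmoidal components.

## 2. Multi-Sigmoidal Units from Lower Envelopes

Fix a unit sigmoidal function $S:\mathbb R\to\mathbb R$, such as the logistic function. The only property of $S$ needed in this section is that its range $R_S$ satisfies $(0,1)\subseteq R_S\subseteq[0,1]$. The following definition is that of [3], with the ordering of the barriers made explicit.

**Definition 1** *A function $g$ is multi-sigmoidal, with $k$ components, if there are nonzero numbers $a_1,\dots,a_k$, numbers $c_1,\dots,c_k$, and barriers $-\infty=b_0<b_1<\dots<b_k=+\infty$ such that*

$$g(x)=S(a_ix-c_i)\qquad\text{for } b_{i-1}<x\le b_i,$$

*and, for $i=1,\dots,k-1$,*

$$a_ia_{i+1}<0,\qquad b_i=\frac{c_{i+1}-c_i}{a_{i+1}-a_i}. \tag{1}$$

A *multi-sigmoidal unit* with weight vector $W$ and activation function $g$ maps an input $u$ to $g(W\cdot u)$. The main theorem of [3] is as follows.

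**Theorem 1** *Let $X\subset\mathbb R$ be finite, $n\ge1$, and $f:X^n\to\{0,1\}$. There is a $W\in\mathbb R^n$ such that, for every $\epsilon>0$, some multi-sigmoidal function $g$ satisfies*

$$|f(u)-g(W\cdot u)|\le\epsilon\qquad\text{for all }u\in X^n.$$

*If $R_S=[0,1]$, the same holds for $\epsilon=0$.*

**Proof**

We may assume $X\neq\emptyset$. For $u\ne v$ in $X^n$, the expression $(1,t,\dots,t^{n-1})\cdot(u-v)$ is a nonzero polynomial in $t$. Fix a $t$ that is a root of none of these finitely many polynomials, and let $W=(1,t,\dots,t^{n-1})$. The numbers $W\cdot u$ are then distinct.

Given $\epsilon$, choose for each $u$ a number $y_u$ with $|f(u)-S(y_u)|\le\epsilon$. The range of $S$ permits this, also for $\epsilon=0$ when $R_S=[0,1]$. Define

$$g(x)=S(\varphi(x)),\qquad \varphi(x)=\min_{v\in X^n}\bigl(y_v+K\,|x-W\cdot v|\bigr). \tag{2}$$

At $x=W\cdot u$, the term $v=u$ equals $y_u$, while every other term tends to $+\infty$ with $K$. So we can fix $K>0$ such that $\varphi(W\cdot u)=y_u$ for all $u$. This gives the required inequality.

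As a minimum of finitely many V-shaped functions, $\varphi$ is continuous and has finitely many linear pieces, each of slope $\pm K$. Let $b_1<\dots<b_{k-1}$ be its corners and $a_ix-c_i$ its pieces, from left to right. At the corner $b_i$ the slope changes, so $a_{i+1}=-a_i$, and the pieces meet, so $a_ib_i-c_i=a_{i+1}b_i-c_{i+1}$. Hence (1) holds and $g$ is multi-sigmoidal. Q.E.D.

The values of $f$ entered the proof only through the choice of $y_u$. The theorem therefore holds for every $f:X^n\to[0,1]$, with one $W$ serving all such $f$, and with $\epsilon=0$ whenever the values of $f$ lie in $R_S$. Likewise, $X^n$ may be replaced by any finite subset of $\mathbb R^n$.

This yields the second theorem of [3], which is part (a) below, together with a variant that uses fewer units.

**Theorem 2** *Let $X\subset\mathbb R$ be finite and $f:X^n\to\{0,\dots,C-1\}^\lambda$. Then $f$ is represented by a multi-sigmoidal network without hidden units in each of the following ways:*

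*(a) in binary code, by $\lambda\lceil\log_2C\rceil$ units, to within any $\epsilon>0$, and exactly if $R_S=[0,1]$;*

*(b) exactly, by $\lambda$ units, if the value $j$ is coded by the output $(j+1)/(C+1)$.*

**Proof**

For (a), apply Theorem 1 to each binary digit of each coordinate of $f$. For (b), apply (2) to each coded coordinate, whose values lie in $(0,1)\subseteq R_S$. Q.E.D.

## 3. Examples and Discussion

Let $f$ be exclusive-OR, $S$ the logistic function, and $W=(1,2)$. The weighted sums $0,1,2,3$ have targets $0,1,1,0$. Choose $L>0$ with $S(-L)\le\epsilon$, take the corresponding numbers $y_u$ to be $-L,L,L,-L$, and let $K=2L$. Formula (2) reduces to

$$g(x)=S\bigl(2L\min(|x|,|x-3|)-L\bigr).$$

This function has four components, with slopes $-2L,2L,-2L,2L$ and barriers $0,\tfrac32,3$. The error is $S(-L)$ at each of the four inputs.

Theorem 1 places no bound on the number of components, and (2) may use more than the construction in [3], which uses one for each change of the target along the line. If that count is wanted, it can also be obtained with slopes $\pm K$, at the cost of sorting the inputs and using monotonicity.

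To see this, let $S$ be nondecreasing, $f$ binary and nonconstant, and $W$ as in the proof. Order the numbers $W\cdot u$, and let $z_1<\dots<z_r$ be the midpoints of the gaps across which $f$ changes. For a sign $\sigma\in\{-1,1\}$, set

$$a_j=\sigma(-1)^jK,\qquad c_j=a_jz_j\qquad(j=1,\dots,r).$$

Then (1) gives $b_j=(z_j+z_{j+1})/2$. The resulting piecewise linear function has absolute value $K\min_j|x-z_j|$ and changes sign exactly at the points $z_j$. For one choice of $\sigma$, its value at $W\cdot u$ thus tends, as $K\to\infty$, to $+\infty$ when $f(u)=1$ and to $-\infty$ when $f(u)=0$. After $S$ is applied, the error tends to zero, and it equals zero for large $K$ if $R_S=[0,1]$. So $r$ components suffice.

The problem of choosing $W$ to minimize the number of components, raised in [3], is not addressed here.

## 4. Conclusion

The representation theorem for multi-sigmoidal units follows from one weighted sum and one lower envelope. Because the envelope has only two slopes, of opposite signs, the conditions on coefficients and barriers hold without being arranged. Of the sigmoid, only its range matters.
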